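\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\tore{\mathbb{T}}
\def\zset{\mathbb{Z}}
\def\cset{\mathbb{C}}
\def\rmd{\mathrm{d}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\def\adj{\mathsf{H}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Leb}{Leb}
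\newcommand{\ps}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Linear prediction of weakly stationary time series valued in a separable Hilbert space: a Kolmogorov--Szeg\H{o} theorem for the Cram\'er--Karhunen--Lo\`eve eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimension, the eigenvalues of the spectral density decide whether a stationary series has innovations of full rank. We find the counterpart of this theorem for weakly stationary series with injective covariance operator in an infinite-dimensional separable Hilbert space. Fix almost everywhere positive harmonic eigenvalues $\sigma_n(\lambda)$, and positive bounds $\gamma_N$ on the amount by which harmonic principal component analysis of rank $N$ improves on the static one. We give a logarithmic integrability condition on $(\sigma,\gamma)$ and prove a dichotomy. If it holds, every such series has an injective innovation covariance, and is purely non-deterministic when its spectral measure is absolutely continuous. If moreover $\gamma$ is non-increasing, the $n$-th eigenvalue of the innovation covariance is asymptotic to $\exp\int\log\sigma_n$. If the condition fails, one such series is deterministic. The threshold is made explicit for eigenvalues comparable to $a_n|\lambda|^\beta$. Without any bound $\gamma$, we prove an exact determinant formula and, when every $\log\sigma_n$ is integrable, we describe all possible innovation spectra.
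\end{abstract}

\section{Introduction}

Linear prediction is the problem for which Kolmogorov \cite{kolmogorov} developed the spectral theory of stationary sequences. We first recall its solution in finite dimension. Let $\rmd\lambda$ be the Lebesgue measure of total mass one on $\tore=\mathbb{R}/2\pi\zset$. Consider a $\cset^d$-valued weakly stationary series, let $f$ be the density of the absolutely continuous part of its spectral measure, and let $\sigma_1\geq\dots\geq\sigma_d$ be the eigenvalues of $f$. The covariance matrix $\Sigma$ of the one-step prediction error satisfies
\begin{equation}\label{eq:WM}
\det\Sigma=\exp\int\log\det f\;\rmd\lambda=\prod_{n=1}^d g_n\;,\qquad g_n:=\exp\int\log\sigma_n\;\rmd\lambda\;.
\end{equation}
This is due to Szeg\H{o} and Kolmogorov for $d=1$, and to Wiener and Masani \cite{wiener-masani} and Helson and Lowdenslager \cite{helson-lowdenslager} in general. Moreover, under the Szeg\H{o} condition
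\begin{equation}\label{eq:szego-finite}
\int\log\sigma_n\;\rmd\lambda>-\infty\quad\text{for all }n\;,
\end{equation}
the Wold decomposition of the series matches the Lebesgue decomposition of its spectral measure. In particular, if this measure is absolutely continuous, the series is purely non-deterministic, that is, it is a one-sided moving average of its innovations.

The functions $\sigma_n$ are also central for time series valued in a separable Hilbert space $\cH_0$. They are the eigenvalues of the Cram\'er--Karhunen--Lo\`eve decomposition and they give the error of harmonic principal component analysis (PCA), see \cite{panaretos-tavakoli,hkh}. Durand and Roueff \cite{durand-roueff} established this decomposition and its optimality for every weakly stationary process. One can therefore ask, in the same generality, what these eigenvalues say about prediction.

The available results do not answer this question. Devinatz's sufficient condition for pure non-determinism \cite{devinatz} requires $\log\|f^{-1}\|$ to be integrable, which never happens for a trace-class density in infinite dimension. Comparison theorems \cite{douglas} start from a second density that is already known to factorize. Rozanov's criterion \cite{rozanov} is necessary and sufficient, but it asks for the existence of an auxiliary analytic operator function. It has been known since Lax \cite{lax} that direct operator analogues of (\ref{eq:szego-finite}) fail; see \cite{treil,bingham} for surveys. Szeg\H{o}-type theorems and sum rules for operator-valued measures are studied in \cite{gamboa-rouault,missaoui-bingham,killip-simon-infinite} from the point of view of orthogonal polynomials. To our knowledge, no sharp criterion in terms of eigenvalues has been given.

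The harmonic eigenvalues alone are not enough: Example~\ref{ex:haar} below is a deterministic series whose $\sigma_n$ are positive constants. We show that the missing quantity is the \emph{gain}
\begin{equation}\label{eq:gain-intro}
G_N=\text{(error of static PCA of rank $N$)}-\text{(error of harmonic PCA of rank $N$)}\;,
\end{equation}
which is again computed from eigenvalues only. We assume that the covariance operator is injective, and we denote by $c_n$ its eigenvalues and by $s_n$ those of $\Sigma$. Our results are the following.
\begin{enumerate}[label=\arabic*)]
\item Fix positive harmonic eigenvalues $\sigma=(\sigma_n)$ and positive numbers $\gamma=(\gamma_N)$, and consider all series with these eigenvalues and with $G_N\leq\gamma_N$. We introduce a Szeg\H{o} condition on $(\sigma,\gamma)$. If it holds, all these series have an injective $\Sigma$ and their Wold and Lebesgue decompositions match. If in addition $\gamma$ is non-increasing, they all satisfy
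\begin{equation}\label{eq:asymptotic}
s_n\sim\exp\int\log\sigma_n\;\rmd\lambda\qquad(n\to\infty)\;.
\end{equation}
If the condition fails, one of them has $\Sigma=0$. This is Theorem~\ref{thm:main}, our main result.
\item The condition can be computed. For instance, when $\sigma_n(\lambda)\asymp n^{-\alpha}|\lambda|^{\beta}$ and $\gamma_N=N^{-\alpha}\log^{-b}(N+1)$, with $\alpha>1$, $\beta>-1$ and $b\geq0$, it holds if and only if $b>1+\max(\beta,0)$. Thus long memory leaves the threshold unchanged, while a spectral zero moves it.
\item With no condition on $\sigma$ or on the gains, (\ref{eq:WM}) survives in the form
\begin{equation}\label{eq:det}
\prod_{n\geq1}\frac{s_n}{c_n}=\inf_{N\geq1}\;\prod_{n=1}^N\frac{g_n}{c_n}\;.
\end{equation}
\item If (\ref{eq:szego-finite}) holds and the gains are left free, the inequalities $s_1\cdots s_N\leq g_1\cdots g_N$ are the only constraints on the innovation spectrum.
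\end{enumerate}
Our condition is necessary and sufficient for the class of series described in 1). For a single series it is only sufficient. This cannot be avoided, since the series of Example~\ref{ex:haar} becomes purely non-deterministic when time is reversed, although its static and harmonic eigenvalues do not change.

The proof of 1) uses classical tools: Cauchy's interlacing theorem, its converse by Fan and Pall \cite{fan-pall}, and the rank one case of Krein's spectral shift formula (see \cite{simon}). The new point is that the gains control the spectral shift produced by deleting one static principal component, and that every shift compatible with this control can be used to build a predictor.

Section~\ref{sec:basic} fixes the notation and states the classical results that we use. Section~\ref{sec:towards} contains the operator inequalities that lead to the Szeg\H{o} condition. The main results are stated in Section~\ref{sec:main}, and the proofs are gathered in Section~\ref{sec:proofs}.

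\section{Basic definitions and notation}\label{sec:basic}

\subsection{Operators and eigenvalues}

Throughout, $\cH_0$ is a complex separable Hilbert space of infinite dimension, $\cS_1^+(\cH_0)$ is the cone of positive trace-class operators, and $A^\adj$ is the adjoint of $A$. For a positive compact operator $F$, we denote by $\ev_1(F)\geq\ev_2(F)\geq\dots$ its eigenvalues, as given by the min-max principle. If $F'$ is the compression of $F$ to a closed subspace, then
\begin{equation}\label{eq:cauchy}
\ev_n(F')\leq\ev_n(F)\;,\quad\text{and}\quad\ev_n(F')\geq\ev_{n+k}(F)\ \text{ if the subspace has codimension }k\;.
\end{equation}
In particular $\tr(PF)\leq\sum_{n\leq N}\ev_n(F)$ for every orthogonal projection $P$ of rank $N$. We set
\[
\ps{F^{-1}e}{e}:=\sup_{\epsilon>0}\ps{(F+\epsilon)^{-1}e}{e}\in[0,\infty]\;.
\]
When this is finite, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
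|\ps{x}{e}|^2\leq\ps{Fx}{x}\ps{F^{-1}e}{e}\;,\qquad x\in\cH_0\;.
\end{equation}
The geometric mean of an integrable function $w\geq0$ on $\tore$ is $\gm(w)=\exp\int\log w\,\rmd\lambda\in[0,\infty)$. Integrals with no indicated measure are taken over $\tore$ with respect to $\rmd\lambda$.

\subsection{Static and harmonic principal components}

By a \emph{series} we mean a centered weakly stationary $\cH_0$-valued process $X=(X_t)_{t\in\zset}$ whose covariance operator $\Gamma=\mathrm{Cov}(X_0,X_0)$ is injective. When $\Gamma$ has infinite rank, injectivity is obtained by replacing $\cH_0$ with the closure of $\range\Gamma$.

We take the following facts from \cite[Section~4]{durand-roueff}. The series has a Cram\'er representation $X_t=\int\rme^{\rmi t\lambda}\hat X(\rmd\lambda)$ and a spectral measure $\nu$ with values in $\cS_1^+(\cH_0)$. Conversely, every such measure is the spectral measure of a Gaussian process. We write
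\[
\nu=f\,\rmd\lambda+\nu_s\;,
\]
where $\nu_s$ is carried by a Lebesgue null set $S$. The \emph{singular part} of $X$ is $X^s_t=\int_S\rme^{\rmi t\lambda}\hat X(\rmd\lambda)$. The \emph{static} and \emph{harmonic eigenvalues} of $X$ are
\[
c_n=\ev_n(\Gamma)\quad\text{and}\quad\sigma_n(\lambda)=\ev_n(f(\lambda))\;,\qquad n\geq1\;,
\]
and we set $g_n=\gm(\sigma_n)$.

Let $(e_n)$ be an orthonormal basis with $\Gamma e_n=c_ne_n$ and let $P_N$ be the orthogonal projection onto $\Span(e_1,\dots,e_N)$. The error of static PCA of rank $N$ is $\tr((\Id-P_N)\Gamma)$, and no other projection of rank $N$ does better. The error of harmonic PCA is the smallest mean squared error of a lag-invariant filter of rank at most $N$. By \cite[Section~4.3]{durand-roueff}, it equals $\int\sum_{n>N}\ev_n(\rmd\nu/\rmd\mu)\,\rmd\mu$ for any $\sigma$-finite measure $\mu$ dominating $\nu$. So the gain (\ref{eq:gain-intro}) is the $\mu$-integral of a non-negative function. Discarding the contribution of $S$, we get
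\begin{equation}\label{eq:gain}
\int\Big(\sum_{n\leq N}\sigma_n-\tr(P_Nf)\Big)\leq G_N\leq\sum_{n>N}c_n\;.
\end{equation}
If $\nu_s=0$, the first inequality is an equality and $G_N=\sum_{n\leq N}(\int\sigma_n-c_n)$.

\subsection{Linear prediction}

Let $H_t$ be the closed span in $L^2(\Omega)$ of the variables $\ps{X_u}{x}$, for $u\leq t$ and $x\in\cH_0$. The \emph{time domain} of $X$ is the closure of $\bigcup_tH_t$ and its \emph{remote past} is $\bigcap_tH_t$. The best linear predictor of $X_0$ is obtained by projecting each coordinate onto $H_{-1}$. The covariance operator $\Sigma$ of the prediction error is the \emph{innovation covariance}. It satisfies $0\leq\Sigma\leq\Gamma$, and we set $s_n=\ev_n(\Sigma)$. The series is \emph{deterministic} if $\Sigma=0$, and \emph{purely non-deterministic} if its remote past is $\{0\}$.

For an $\cH_0$-valued trigonometric polynomial $h=\sum_kh_k\rme^{\rmi k\lambda}$, the variable $Z_h=\sum_k\ps{X_{-k}}{h_k}$ has variance $\int h^\adj\rmd\nu\,h$. We call $h$ \emph{analytic} if $h_k=0$ for $k<0$. Then
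\begin{equation}\label{eq:Sigma}
\ps{\Sigma x}{x}=\inf\Big\{\int h^\adj\rmd\nu\,h\;:\;h\text{ analytic},\ h_0=x\Big\}\;.
\end{equation}
We use (\ref{eq:WM}), which is valid for every finite-dimensional weakly stationary process, and the following scalar results \cite[Chapter~XII]{doob}.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} If a finite measure $\rho$ on $\tore$ has absolutely continuous part $w\,\rmd\lambda$, the infimum of $\int|\varphi|^2\rmd\rho$ over scalar analytic polynomials with $\varphi_0=1$ is $\gm(w)$.
\item\label{K2} If $\gm(w)>0$, the closures in $L^2(w\,\rmd\lambda)$ of the spaces $\Span(\rme^{\rmi k\lambda},k\geq t)$, $t\geq0$, have intersection $\{0\}$.
\item\label{K3} The singular part of a scalar weakly stationary process belongs to its remote past.
\end{enumerate}
Let $w\geq0$ be integrable and let $P$ be an orthogonal projection of finite rank. Applying \ref{K1} in (\ref{eq:Sigma}), first to $h=\varphi x$ and then to each coordinate of $Ph$, we get
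\begin{equation}\label{eq:compare}
\ps{\Sigma x}{x}\leq\gm(\ps{fx}{x})\;,\qquad\text{and}\qquad f\geq wP\ \text{a.e.}\ \Longrightarrow\ \Sigma\geq\gm(w)P\;.
\end{equation}

The next example is in the spirit of the counterexamples of \cite{lax,douglas}.

\begin{example}\label{ex:haar}
Let $(\xi_t)$ be independent Brownian motions, seen in $L^2(0,1)$, with covariance operator $C$. Let $(\psi_n)_{n\geq1}$ be the Haar basis and set
\[
X_t=\sum_{n\geq1}\ps{\xi_{t+n}}{\psi_n}\psi_n\;.
\]
The spectral density is unitarily equivalent to $C$ at each frequency, so $\sigma_n\equiv(\pi(n-1/2))^{-2}$. For every $u$, the space $H_{-1}$ contains $\ps{\xi_u}{\psi_n}$ for all large $n$. If $y$ is orthogonal to $C^{1/2}\psi_n$ for all large $n$, then $C^{1/2}y$ is a step function. It is also continuous and vanishes at $0$, so $y=0$. Hence $H_{-1}$ contains all the coordinates of all the $\xi_u$, and $X$ is deterministic. On the other hand, $(X_u)_{u\geq t}$ only involves $(\xi_u)_{u>t}$, so $(X_{-t})$ is purely non-deterministic.
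\end{example}

\section{Towards a Szeg\H{o} condition}\label{sec:towards}

\subsection{Spectral shifts}

In this subsection and the next one the frequency is frozen, and $\sigma_1\geq\sigma_2\geq\dots>0$ is a summable sequence of numbers.

\begin{definition}[Shift]\label{def:shift}
A \emph{shift} is a sequence $p=(p_n)_{n\geq1}$ such that $0\leq p_n\leq\sigma_n-\sigma_{n+1}$ for all $n$. We set
\[
T_N(p)=\sum_{n\geq N}p_n\qquad\text{and}\qquad L(p)=\sum_{n\geq1}\log\Big(1+\frac{p_n}{\sigma_{n+1}}\Big)\in[0,\infty]\;.
\]
\end{definition}

Let $E_p=\bigcup_n[\sigma_{n+1},\sigma_{n+1}+p_n]$ and $\Xi_p(\theta)=\Leb(E_p\cap[0,\theta])$. The function $\Xi_p$ is non-decreasing and $1$-Lipschitz, and
\begin{equation}\label{eq:Xi}
\Xi_p(\sigma_N)=T_N(p)\;,\qquad L(p)=\int_{E_p}\frac{\rmd\theta}{\theta}=\int_0^\infty\Xi_p(\theta)\,\frac{\rmd\theta}{\theta^2}\;.
\end{equation}
Shifts describe how the eigenvalues move when one direction is deleted.

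\begin{lemma}\label{lem:interlace}
Let $F\in\cS_1^+(\cH_0)$ have eigenvalues $(\sigma_n)$, let $e$ be a unit vector, and let $(\mu_n)$ be the eigenvalues of the compression of $F$ to $e^\perp$. Then $p_n=\mu_n-\sigma_{n+1}$ defines a shift, and the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\ps{F^{-1}e}{e}=\sigma_1^{-1}\rme^{L(p)}$.
\item Let $P$ be an orthogonal projection of rank $N$ with $Pe=e$, and let $(\mu'_n)_{n<N}$ be the eigenvalues of the compression of $F$ to $\range P\cap e^\perp$. Then $\mu_n'\leq\mu_n$ and
\[
T_N(p)+\sum_{n<N}(\mu_n-\mu_n')=\sum_{n\leq N}\sigma_n-\tr(PF)\;.
\]
\end{enumerate}
\end{lemma}

\subsection{Two operator inequalities}\label{sec:ineq}

Let $F$ be as in Lemma~\ref{lem:interlace}, let $(e_n)$ be any orthonormal basis, and let $P_N$ be the orthogonal projection onto $\Span(e_1,\dots,e_N)$. The \emph{deficits}
\[
d_N=\sum_{n\leq N}\sigma_n-\tr(P_NF)
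\]
are non-negative and tend to $0$. For $m\geq1$ and $\theta\geq0$, define
\begin{equation}\label{eq:extremal}
\Xi^{(m)}(\theta)=\inf_{n\geq m}\big(d_n+(\theta-\sigma_n)_+\big)\;,\qquad
p^{(m)}_n=\begin{cases}\Xi^{(m)}(\sigma_n)-\Xi^{(m)}(\sigma_{n+1})&\text{if }n\geq m\;,\\0&\text{if }n<m\;.\end{cases}
\end{equation}

\begin{lemma}\label{lem:extremal}
The sequence $p^{(m)}$ is a shift, $T_N(p^{(m)})\leq d_{N\vee m}$ for all $N$, and
\[
\Lambda_m:=L(p^{(m)})=\int_0^\infty\Xi^{(m)}(\theta\wedge\sigma_m)\,\frac{\rmd\theta}{\theta^2}\;.
\]
Moreover $L(p)\leq\Lambda_m$ for every shift $p$ such that $p_n=0$ for $n<m$ and $T_N(p)\leq d_N$ for $N\geq m$.
\end{lemma}

The first inequality below will bound the innovations from below. The second one will identify the remote past.

\begin{proposition}\label{prop:ineq}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item For all $m\geq1$, we have $F\geq\sigma_m\rme^{-\Lambda_m}P_m$.
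\item If $\Lambda_m<\infty$ for all $m$, there is $C<\infty$ such that $P_NFP_N\leq CF$ for infinitely many $N$.
\end{enumerate}
\end{proposition}

\subsection{The Szeg\H{o} condition}

We now let the frequency vary. A \emph{profile} is a sequence $\sigma$ of measurable functions $\sigma_1\geq\sigma_2\geq\dots>0$ on $\tore$ such that $\int\sum_n\sigma_n<\infty$. Positivity is a natural requirement: by Theorem~\ref{thm:det} below, it holds almost everywhere for every series whose innovation covariance has infinite rank.

\begin{definition}[Szeg\H{o} condition]\label{def:szego}
Let $\sigma$ be a profile and let $\gamma=(\gamma_N)_{N\geq1}$ be a sequence of positive numbers. A sequence $p$ of measurable functions is \emph{admissible} if
\[
0\leq p_n\leq\sigma_n-\sigma_{n+1}\ \text{ for all }n\qquad\text{and}\qquad\sum_{n\geq N}\int p_n\leq\gamma_N\ \text{ for all }N\;.
\]
We say that $(\sigma,\gamma)$ satisfies the \emph{Szeg\H{o} condition} if $\int\log\sigma_1>-\infty$ and, for every admissible $p$,
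\begin{equation}\label{eq:szego}
\int L(p)=\sum_{n\geq1}\int\log\Big(1+\frac{p_n}{\sigma_{n+1}}\Big)<\infty\;.
\end{equation}
\end{definition}

\begin{remark}\label{rem:szego}
The following elementary properties help in reading this definition.
\begin{enumerate}[label=\arabic*)]
\item By concavity, $L(p)\leq CL(p/C)$ for $C\geq1$. So, under the Szeg\H{o} condition, (\ref{eq:szego}) holds for every measurable shift with $\int T_N(p)=O(\gamma_N)$. Only the order of magnitude of $\gamma$ matters.
\item Taking $p_n=\sigma_n-\sigma_{n+1}$ for $n<m$ and $p_n=0$ otherwise gives $L(p)=\log(\sigma_1/\sigma_m)$. So the Szeg\H{o} condition implies (\ref{eq:szego-finite}). With finitely many eigenvalues the two would be equivalent, whatever $\gamma$.
\item The Szeg\H{o} condition holds if there are numbers $\theta_1\geq\theta_2\geq\dots>0$ such that
\[
\sum_{n\geq1}\int\log_+\frac{\theta_n}{\sigma_n}<\infty\qquad\text{and}\qquad\sum_{N\geq1}\gamma_N\Big(\frac1{\theta_{N+1}}-\frac1{\theta_N}\Big)<\infty\;.
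\]
To see this, use $\log(1+p_n/\sigma_{n+1})\leq\log_+(\theta_{n+1}/\sigma_{n+1})+p_n/\theta_{n+1}$ and sum by parts. In particular, under (\ref{eq:szego-finite}), the condition holds for every $\gamma$ that decays fast enough.
\end{enumerate}
\end{remark}

\section{Innovations of a weakly stationary series and its harmonic eigenvalues}\label{sec:main}

\subsection{The Kolmogorov--Szeg\H{o} theorem}

Let $\cX(\sigma,\gamma)$ be the class of series whose harmonic eigenvalues are $\sigma$ almost everywhere and whose gains satisfy $G_N\leq\gamma_N$ for all $N$. It is not empty, since the density $\sum_n\sigma_n\,e_n\otimes e_n$ has zero gains for any fixed orthonormal basis $(e_n)$. No smoothness, eigenvalue gap or short memory is assumed, and the singular part is allowed to be non-zero.

\begin{theorem}[Kolmogorov--Szeg\H{o} theorem]\label{thm:main}
Let $\sigma$ be a profile and let $\gamma$ be a sequence of positive numbers. The following assertions are equivalent.
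\begin{enumerate}[label=(\roman*)]
\item\label{it:S} The pair $(\sigma,\gamma)$ satisfies the Szeg\H{o} condition.
\item\label{it:nondet} No series in $\cX(\sigma,\gamma)$ is deterministic.
\item\label{it:regular} Every series in $\cX(\sigma,\gamma)$ with an absolutely continuous spectral measure is purely non-deterministic.
\item\label{it:wold} Every series in $\cX(\sigma,\gamma)$ has an injective innovation covariance, and its remote past is the time domain of its singular part.
\end{enumerate}
If $\gamma$ is non-increasing, they are also equivalent to the next one.
\begin{enumerate}[label=(\roman*),resume]
\item\label{it:formula} All the $g_n=\exp\int\log\sigma_n$ are positive, and $s_n/g_n\to1$ for every series in $\cX(\sigma,\gamma)$.
\end{enumerate}
When \ref{it:S} fails, $\cX(\sigma,\gamma)$ contains a deterministic Gaussian series whose spectral measure is absolutely continuous, with an almost everywhere injective density.
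\end{theorem}

The theorem applies to a given series with positive harmonic eigenvalues and positive gains by taking $\gamma_N=G_N$. If the Szeg\H{o} condition then fails, a deterministic series has the same harmonic eigenvalues and no larger gains. So no better criterion can be based on the harmonic eigenvalues and on upper bounds for the gains.

\subsection{Explicit thresholds}

We identify $\tore$ with $(-\pi,\pi]$. In the next statement, $\beta<0$ corresponds to long memory and $\beta>0$ to a spectral zero, such as the one created by differencing.

\begin{proposition}\label{prop:threshold}
Let $(a_n)$ be positive, non-increasing and summable, and let $\beta>-1$. Suppose that, for some $K\geq1$, the profile $\sigma$ satisfies
\begin{equation}\label{eq:comparable}
K^{-1}a_n|\lambda|^\beta\leq\sigma_n(\lambda)\leq Ka_n|\lambda|^\beta\qquad\text{for all $n$ and almost all }\lambda\;.
\end{equation}
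Let $\gamma$ be a positive sequence. Set $\kappa=1/(1+\max(\beta,0))$ and $\bar\gamma(u)=\min\{\gamma_N:a_N\geq u\}$. Then $(\sigma,\gamma)$ satisfies the Szeg\H{o} condition if and only if
\begin{equation}\label{eq:dini}
\int_0^{a_1}\Big(\frac{\bar\gamma(u)}{u}\Big)^{\kappa}\,\frac{\rmd u}{u}<\infty\;.
\end{equation}
\end{proposition}

For $a_n=n^{-\alpha}$ and $\gamma_N=N^{-\alpha}\log^{-b}(N+1)$, the ratio $\bar\gamma(u)/u$ is of order $\log^{-b}(1/u)$ near $0$. Theorem~\ref{thm:main} and Remark~\ref{rem:szego} therefore give the following.

\begin{corollary}
Let $\alpha>1$, $\beta>-1$, $b\geq0$, and let the profile $\sigma$ satisfy (\ref{eq:comparable}) with $a_n=n^{-\alpha}$.
\begin{enumerate}[label=(\roman*)]
\item If $b>1+\max(\beta,0)$, every series with harmonic eigenvalues $\sigma$ and $G_N=O(N^{-\alpha}\log^{-b}N)$ satisfies (\ref{eq:asymptotic}). It is purely non-deterministic if and only if $\nu_s=0$.
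\item If $b\leq1+\max(\beta,0)$, there is a deterministic series with harmonic eigenvalues $\sigma$, with $\nu_s=0$, and with $G_N=O(N^{-\alpha}\log^{-b}N)$.
\end{enumerate}
\end{corollary}

\subsection{Relations that hold without any bound on the gains}

\begin{theorem}[Determinant formula]\label{thm:det}
Every series satisfies
\begin{equation}\label{eq:weyl}
s_1\cdots s_N\leq g_1\cdots g_N\qquad\text{for all }N\geq1\;,
\end{equation}
as well as the identity (\ref{eq:det}), both sides of which may be zero.
\end{theorem}

The inequalities (\ref{eq:weyl}) follow at once from (\ref{eq:WM}); see \cite{frank} for a study of extremal properties of the prediction error matrix in finite dimension. The identity (\ref{eq:det}) belongs to the family of operator sum rules cited in the introduction. Its particular feature is that it involves no eigenvectors. Our last result is a converse of (\ref{eq:weyl}), analogous to Horn's converse of Weyl's inequalities \cite{horn}.

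\begin{theorem}[Possible innovation spectra]\label{thm:horn}
Let $\sigma$ be a profile satisfying (\ref{eq:szego-finite}), let $(e_n)$ be an orthonormal basis, and let $s_1\geq s_2\geq\dots\geq0$. There is a series with harmonic eigenvalues $\sigma$ and innovation covariance $\sum_ns_n\,e_n\otimes e_n$ if and only if (\ref{eq:weyl}) holds. It can then be chosen with an absolutely continuous spectral measure, and purely non-deterministic if all the $s_n$ are positive.
\end{theorem}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:towards}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:interlace}]
By (\ref{eq:cauchy}), $\sigma_{n+1}\leq\mu_n\leq\sigma_n$, so $p$ is a shift. The $\mu_n$ are also the non-zero eigenvalues of $F-v\otimes v$, where $v=F^{1/2}e$. The formula for the Fredholm determinant of a rank one perturbation gives, for $\epsilon>0$,
\[
\frac{\prod_n(1+\mu_n/\epsilon)}{\prod_n(1+\sigma_n/\epsilon)}=1-\ps{(F+\epsilon)^{-1}v}{v}=\epsilon\ps{(F+\epsilon)^{-1}e}{e}\;.
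\]
Hence
\[
\ps{(F+\epsilon)^{-1}e}{e}=\frac1{\sigma_1+\epsilon}\prod_{n\geq1}\Big(1+\frac{p_n}{\sigma_{n+1}+\epsilon}\Big)\;,
\]
and (i) follows by monotone convergence. For (ii), the inequality $\mu'_n\leq\mu_n$ is again (\ref{eq:cauchy}). Next,
\[
\sum_{n\geq1}\mu_n=\tr F-\ps{Fe}{e}\qquad\text{and}\qquad\sum_{n<N}\mu'_n=\tr(PF)-\ps{Fe}{e}\;.
\]
Take the difference of these identities and subtract $\sum_{n>N}\sigma_n$ from both sides.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:extremal}]
Write $\Xi=\Xi^{(m)}$. This function is non-negative, non-decreasing and $1$-Lipschitz. Letting $n\to\infty$ in (\ref{eq:extremal}) shows that $\Xi(\theta)\leq\theta$. So $p^{(m)}$ is a shift and $T_N(p^{(m)})=\Xi(\sigma_{N\vee m})\leq d_{N\vee m}$.

Let $p$ be as in the statement. For $n\geq m$ we have
\[
\Xi_p(\theta)\leq\Xi_p(\sigma_n)+(\theta-\sigma_n)_+\leq d_n+(\theta-\sigma_n)_+\;.
\]
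Since $\Xi_p$ is constant on $[\sigma_m,\infty)$, we get $\Xi_p(\theta)\leq\Xi(\theta\wedge\sigma_m)$. For $p=p^{(m)}$ this is an equality, because for $n\geq m$ and $\theta\in[\sigma_{n+1},\sigma_n]$,
\[
\Xi_{p^{(m)}}(\theta)=\min\big(\Xi(\sigma_{n+1})+\theta-\sigma_{n+1},\ \Xi(\sigma_n)\big)\geq\Xi(\theta)\;.
\]
We conclude with (\ref{eq:Xi}).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ineq}]
Let $e\in\range P_N$ be a unit vector, and let $\mu_n$, $\mu'_n$, $p_n$ be as in Lemma~\ref{lem:interlace} with $P=P_N$. For all $k\geq N$ we have $P_ke=e$, so $T_k(p)\leq d_k$. Lemma~\ref{lem:extremal}, applied to $p$ with its first $N-1$ terms set to zero, then gives
\begin{equation}\label{eq:inverse-bound}
\ps{F^{-1}e}{e}=\frac{\prod_{n<N}\mu_n}{\prod_{n\leq N}\sigma_n}\prod_{n\geq N}\Big(1+\frac{p_n}{\sigma_{n+1}}\Big)\leq\frac{\prod_{n<N}\mu_n}{\prod_{n\leq N}\sigma_n}\;\rme^{\Lambda_N}\;.
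\end{equation}

\noindent\textbf{Proof of (i).} We may assume $\Lambda_m<\infty$. Since $\mu_n\leq\sigma_n$, the right-hand side of (\ref{eq:inverse-bound}) with $N=m$ is at most $\sigma_m^{-1}\rme^{\Lambda_m}$. If $P_mx\neq0$, apply (\ref{eq:CS}) with $e=P_mx/\norm{P_mx}$ to get $\norm{P_mx}^2\leq\sigma_m^{-1}\rme^{\Lambda_m}\ps{Fx}{x}$.

\smallskip\noindent\textbf{Proof of (ii).} Suppose that $d_N\leq\sigma_N/2$, and let $F_N$ be the compression of $F$ to $\range P_N$. Its eigenvalues $\sigma'_n$ satisfy $\sigma'_n\leq\sigma_n$ and $\sum_{n\leq N}(\sigma_n-\sigma_n')=d_N$, so it is invertible. By Cramer's rule,
\[
\ps{F_N^{-1}e}{e}=\frac{\prod_{n<N}\mu'_n}{\prod_{n\leq N}\sigma'_n}\geq\frac{\prod_{n<N}\mu'_n}{\prod_{n\leq N}\sigma_n}\;.
\]
For $n<N$ we have $\mu_n\geq\sigma_N$. So Lemma~\ref{lem:interlace}(ii) yields
\[
\prod_{n<N}\frac{\mu'_n}{\mu_n}\geq1-\sum_{n<N}\frac{\mu_n-\mu'_n}{\mu_n}\geq1-\frac{d_N}{\sigma_N}\geq\frac12\;.
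\]
With (\ref{eq:inverse-bound}) we obtain $\ps{F^{-1}e}{e}\leq2\rme^{\Lambda_N}\ps{F_N^{-1}e}{e}$, and by homogeneity this holds for all $e\in\range P_N$. Taking $e=F_NP_Nx$ in (\ref{eq:CS}) gives
\[
P_NFP_N\leq2\rme^{\Lambda_N}F\;.
\]

It remains to find infinitely many $N$ such that $d_N\leq\sigma_N/2$, along which $\Lambda_N$ is bounded. If $d_N=0$, then $\Xi^{(N)}$ vanishes on $[0,\sigma_N]$ and $\Lambda_N=0$. So we may assume that, for some $m$, $d_n>0$ for all $n\geq m$. Since $\Lambda_m<\infty$, there are $\theta_j\downarrow0$ with $\Xi^{(m)}(\theta_j)<\theta_j/3$. Hence there are $n_j\geq m$ with $d_{n_j}<\theta_j/3$ and $\sigma_{n_j}>2\theta_j/3$. Let $N_j$ minimize $d_n$ over $m\leq n\leq n_j$. Then
\[
d_{N_j}<\theta_j/3<\sigma_{N_j}/2\;.
\]
Moreover $N_j\to\infty$, because $d_{N_j}\to0$ and $d_n>0$ for $n\geq m$. Finally, $T_N(p^{(N_j)})\leq d_{N\vee N_j}\leq d_N$ for all $N\geq m$, so Lemma~\ref{lem:extremal} gives $\Lambda_{N_j}\leq\Lambda_m$.
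\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: sufficiency}

Clearly \ref{it:wold} implies \ref{it:nondet} and \ref{it:regular}, and \ref{it:formula} implies \ref{it:nondet}. Here we assume \ref{it:S} and prove \ref{it:wold} and, for non-increasing $\gamma$, \ref{it:formula}. The next subsection proves the last sentence of the theorem, which shows that each of \ref{it:nondet} and \ref{it:regular} implies \ref{it:S}.

Let $X\in\cX(\sigma,\gamma)$. We apply Section~\ref{sec:ineq} to $F=f(\lambda)$ and to the eigenbasis $(e_n)$ of $\Gamma$. The quantities $d_N$, $p^{(m)}$ and $\Lambda_m$ become measurable functions of $\lambda$. By (\ref{eq:gain}) and Lemma~\ref{lem:extremal},
\begin{equation}\label{eq:tails}
\int T_N(p^{(m)})\leq\int d_{N\vee m}\leq G_{N\vee m}\leq\gamma_{N\vee m}\;.
\end{equation}
So $\int\Lambda_m<\infty$ and $g_m>0$ by Remark~\ref{rem:szego}. Set $w_m=\sigma_m\rme^{-\Lambda_m}$. Proposition~\ref{prop:ineq}(i) and (\ref{eq:compare}) give
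\begin{equation}\label{eq:lower}
f\geq w_mP_m\;,\qquad\Sigma\geq\gm(w_m)P_m\;,\qquad\gm(w_m)=g_m\exp\Big(-\int\Lambda_m\Big)>0\;.
\end{equation}

\begin{proof}[\bf Proof of \ref{it:wold}]
Since (\ref{eq:lower}) holds for all $m$, the operator $\Sigma$ is injective. By \ref{K3}, applied to the processes $\ps{X_t}{x}$, the time domain of $X^s$ is contained in the remote past of $X$.

Conversely, let $Z$ belong to the remote past. By (\ref{eq:lower}), the mapping $Z_h\mapsto\ps{h}{e_n}$ extends to a conjugate-linear contraction $J_n$ from the time domain to $L^2(w_n\rmd\lambda)$. It maps $H_{-t}$ into the closure of $\Span(\rme^{\rmi k\lambda},k\geq t)$. So $J_nZ=0$ for all $n$, by \ref{K2}.

Choose trigonometric polynomials $h^{(i)}$ with $Z_{h^{(i)}}\to Z$. Then $f^{1/2}h^{(i)}$ converges in $L^2(\tore,\cH_0)$ to some $u$. After extracting a subsequence, for almost every $\lambda$,
\[
f^{1/2}(\lambda)h^{(i)}(\lambda)\to u(\lambda)\qquad\text{and}\qquad\ps{h^{(i)}(\lambda)}{e_n}\to0\ \text{ for all }n\;.
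\]
Fix such a $\lambda$ at which all the $\Lambda_m$ are finite, and omit it from the notation. By Proposition~\ref{prop:ineq}(ii), for some $C$ and infinitely many $N$,
\[
\big\|f^{1/2}P_Nh^{(i)}\big\|=\lim_{k\to\infty}\big\|f^{1/2}P_N(h^{(i)}-h^{(k)})\big\|\leq\sqrt C\,\big\|f^{1/2}h^{(i)}-u\big\|\;.
\]
Letting $N\to\infty$ and then $i\to\infty$ gives $u(\lambda)=0$. Thus $\int\ps{fh^{(i)}}{h^{(i)}}\to0$. This integral is the variance of $Z_{h^{(i)}}-\sum_k\langle X^s_{-k},h^{(i)}_k\rangle$, so $Z$ belongs to the time domain of $X^s$.
\end{proof}

For \ref{it:formula} we need the following consequence of the Szeg\H{o} condition.

\begin{lemma}\label{lem:small}
Suppose that $(\sigma,\gamma)$ satisfies the Szeg\H{o} condition. If the sequences $q^{(i)}$ are admissible and $\int T_1(q^{(i)})\to0$, then $\int L(q^{(i)})\to0$.
\end{lemma}

\begin{proof}
Suppose that $\int L(q^{(i)})>2\delta>0$ for infinitely many $i$. For fixed $n$, the function $\log(1+q_n^{(i)}/\sigma_{n+1})$ tends to $0$ in measure and is dominated by the integrable function $\log(\sigma_n/\sigma_{n+1})$. So its integral tends to $0$. By restricting suitable $q^{(i)}$ to finite ranges of indices, we can then construct inductively integers $1=n_1<n_2<\dots$ and admissible sequences $r^{(j)}$, vanishing for $n\notin[n_j,n_{j+1})$, such that
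\[
\int L(r^{(j)})\geq\delta\qquad\text{and}\qquad\int T_1(r^{(j)})\leq2^{-j}\min_{N\leq n_j}\gamma_N\;.
\]
Their sum $r$ is a shift and $\int L(r)=\infty$. For $N\in[n_j,n_{j+1})$ we have
\[
\int T_N(r)\leq\gamma_N+\sum_{k>j}2^{-k}\gamma_N\leq2\gamma_N\;.
\]
This contradicts Remark~\ref{rem:szego}.
\end{proof}

\begin{proof}[\bf Proof of \ref{it:formula}]
Since $\gamma$ is non-increasing, (\ref{eq:tails}) shows that $p^{(m)}$ is admissible. It also shows that $\int T_1(p^{(m)})\leq G_m$, which tends to $0$ by (\ref{eq:gain}). So $\int\Lambda_m\to0$ by Lemma~\ref{lem:small}. As (\ref{eq:lower}) gives $s_m\geq\gm(w_m)$, we get $\liminf s_m/g_m\geq1$.

For the upper bound, let $m\geq2$ and let $\tau_m(\lambda)$ be the norm of the compression of $f(\lambda)$ to $(\range P_{m-1})^\perp$. The min-max principle and (\ref{eq:compare}) give $s_m\leq\gm(\tau_m)$. By (\ref{eq:cauchy}), the $k$-th eigenvalue of this compression is at least $\sigma_{m-1+k}$, and its trace is $d_{m-1}+\sum_{n\geq m}\sigma_n$. Therefore
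\[
\sigma_m\leq\tau_m\leq\min(\sigma_1,\ \sigma_m+d_{m-1})\;.
\]
Set $q^{(m)}_n=\Leb([\sigma_m,\tau_m]\cap[\sigma_{n+1},\sigma_n])$. This shift vanishes for $n\geq m$ and satisfies
\[
T_1(q^{(m)})=\tau_m-\sigma_m\leq d_{m-1}\qquad\text{and}\qquad L(q^{(m)})=\log(\tau_m/\sigma_m)\;.
\]
It is admissible, since $G_{m-1}\leq\gamma_{m-1}\leq\gamma_N$ for $N<m$. By Lemma~\ref{lem:small}, $\gm(\tau_m)/g_m\to1$. Hence $\limsup s_m/g_m\leq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: necessity}

Suppose that the Szeg\H{o} condition fails. Then there is an admissible $p$ such that $w=\sigma_1\rme^{-L(p)}$ satisfies $\int\log w=-\infty$. (If $\log\sigma_1$ is not integrable, take $p=0$.) Set $\mu_n=\sigma_{n+1}+p_n$. Fix an orthonormal basis $(e_n)$, with associated projections $P_N$.

We shall define $f$ separately on disjoint sets of frequencies. Each set serves to predict one coordinate, to a given accuracy, from its own past and from finitely many other coordinates. These other coordinates are advanced in time, so that only their past is needed.

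\smallskip\noindent\textbf{Step 1: splitting the frequencies.}
There are disjoint Borel sets $A_1,A_2,\dots$ such that $\int_{A_i}\log w=-\infty$ for all $i$. Indeed, $\log_+w\leq\sigma_1$ is integrable. If $\{w=0\}$ has positive measure, split this set. Otherwise $\log_+(1/w)\,\rmd\lambda$ is a $\sigma$-finite measure of infinite mass, so there are infinitely many disjoint sets of mass at least one, which we group into infinitely many infinite families. We also fix a sequence $(j_i)_{i\geq1}$ in which every positive integer appears infinitely often.

\smallskip\noindent\textbf{Step 2: a density on $A_i$.}
Fix $i$ and write $j=j_i$. For $M>j$, set
\[
w_{j,M}=\frac{\sigma_j\cdots\sigma_M}{\mu_j\cdots\mu_{M-1}}=\sigma_j\prod_{j\leq n<M}\Big(1+\frac{p_n}{\sigma_{n+1}}\Big)^{-1}\;.
\]
We have $\prod_{n<j}(1+p_n/\sigma_{n+1})\leq\sigma_1/\sigma_j$, so $w_{j,M}$ decreases, as $M\to\infty$, to a limit which is at most $w$. By monotone convergence, we can fix $M$ such that the function equal to $w_{j,M}$ on $A_i$ and to $\sigma_1$ elsewhere has geometric mean less than $1/i$.

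The numbers $\mu_j,\dots,\mu_{M-1}$ interlace $\sigma_j,\dots,\sigma_M$. By the converse of the interlacing theorem (\cite{fan-pall}, or \cite[Section~4.3]{horn-johnson}), there is a real symmetric matrix with eigenvalues $\sigma_j,\dots,\sigma_M$ which becomes $\mathrm{diag}(\mu_j,\dots,\mu_{M-1})$ when its first row and column are deleted. It can be chosen as a Borel function of these numbers, since a continuous map on a $\sigma$-compact metric space has a Borel right inverse on its range.

For $\lambda\in A_i$, let $f^0(\lambda)$ act as this matrix on $\Span(e_j,\dots,e_M)$ and as $\sigma_n(\lambda)$ on every other $e_n$. This operator is injective and has eigenvalues $(\sigma_n(\lambda))$. Moreover
\begin{equation}\label{eq:deficit0}
\tr\big((\Id-P_N)f^0\big)-\sum_{n>N}\sigma_n\leq T_N(p)\qquad\text{for all }N\;,
\end{equation}
since the left-hand side equals $\sum_{N\leq n<M}p_n$ if $j\leq N<M$, and $0$ otherwise.

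By Cramer's rule, $\langle(f^0)^{-1}e_j,e_j\rangle=1/w_{j,M}$. So we can write $w_{j,M}(f^0)^{-1}e_j=e_j+b$, where $b$ is measurable with values in $V=\Span(e_{j+1},\dots,e_M)$, and
\begin{equation}\label{eq:regression}
\ps{f^0(e_j+b)}{e_j+b}=w_{j,M}\qquad\text{on }A_i\;.
\end{equation}

\smallskip\noindent\textbf{Step 3: advancing the other coordinates.}
Let $A_i'=\{\lambda\in A_i:\norm{b(\lambda)}\leq R\}$, and let $v$ equal $w_{j,M}$ on $A_i'$ and $\sigma_1$ elsewhere. By monotone convergence, we can fix $R$ such that $\gm(v)<1/i$. By \ref{K1}, there is a scalar analytic polynomial $\varphi$ such that
\[
\varphi_0=1\qquad\text{and}\qquad\int|\varphi|^2v<1/i\;.
\]
Let $b'=b$ on $A_i'$ and $b'=0$ elsewhere. The function $\varphi b'$ is bounded, so there is a $V$-valued trigonometric polynomial $\psi$ with
\[
\int\sigma_1\norm{\varphi b'-\psi}^2<1/i\;.
\]
Choose an integer $\ell$ larger than the degree of $\psi$. Let $D(\lambda)$ be the unitary operator equal to $\rme^{\rmi\ell\lambda}$ on $V$ and to the identity on $V^\perp$, and set
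\[
f=Df^0D^\adj\qquad\text{on }A_i\;.
\]
We perform Steps 2 and 3 for every $i$, and set $f=\sum_n\sigma_n\,e_n\otimes e_n$ outside $\bigcup_iA_i$.

\smallskip\noindent\textbf{Step 4: conclusion.}
The function $f$ is measurable, and $f(\lambda)$ is injective with eigenvalues $(\sigma_n(\lambda))$ for almost every $\lambda$. So it is the spectral density of a Gaussian series $X$. Conjugation by $D$ preserves the diagonal entries, so (\ref{eq:deficit0}) holds for $f$ almost everywhere on $\tore$. The error of static PCA is at most $\tr((\Id-P_N)\Gamma)$. Hence $G_N\leq\int T_N(p)\leq\gamma_N$, and $X\in\cX(\sigma,\gamma)$.

Fix $i$ again and keep the notation above. The polynomial $h=\varphi e_j+\rme^{\rmi\ell\lambda}\psi$ is analytic and $h_0=e_j$. Compare it with $\tilde h=\varphi D(e_j+b')$. On $A_i'$, (\ref{eq:regression}) gives $\langle f\tilde h,\tilde h\rangle=|\varphi|^2w_{j,M}$. Elsewhere $\tilde h=\varphi e_j$ and $\langle f\tilde h,\tilde h\rangle\leq|\varphi|^2\sigma_1$. Therefore, by (\ref{eq:Sigma}),
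\[
\ps{\Sigma e_j}{e_j}\leq\int\ps{fh}{h}\leq2\int|\varphi|^2v+2\int\sigma_1\norm{\varphi b'-\psi}^2<\frac4i\;.
\]
Every $j$ equals $j_i$ for infinitely many $i$. So $\ps{\Sigma e_j}{e_j}=0$ for all $j$, and $\Sigma=0$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

Write $w(\lambda)=|\lambda|^\beta$. The function $\log\sigma_1$ is integrable, so only (\ref{eq:szego}) is at issue. Below, $C$ denotes constants depending only on $K$ and $\beta$.

\smallskip\noindent\textbf{Sufficiency.}
If $T\geq0$ and $\int T\leq\delta$, then
\begin{equation}\label{eq:bathtub}
\int\min(1,T/w)\leq C\delta^\kappa\;.
\end{equation}
For $\beta\leq0$ this holds because $w\geq\pi^\beta$. For $\beta>0$, split the integral at $|\lambda|=\delta^\kappa$.

Let $p$ be admissible, and substitute $\theta=wu/K$ in (\ref{eq:Xi}). Since $\Xi_p(\theta)\leq\theta\wedge\sigma_1$, the range $u>a_1$ contributes at most $1+2\log K$ to $L(p)$. For $u\leq a_1$, choose $N$ with $a_N\geq u$ and $\gamma_N=\bar\gamma(u)$. Then $\theta\leq\sigma_N$, so
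\[
\frac{\Xi_p(\theta)}{\theta}\leq\min\Big(1,\frac{KT_N(p)}{wu}\Big)\;.
\]
By Tonelli's theorem and (\ref{eq:bathtub}),
\[
\int L(p)\leq1+2\log K+C\int_0^{a_1}\Big(\frac{\bar\gamma(u)}u\Big)^\kappa\frac{\rmd u}u\;.
\]

\smallskip\noindent\textbf{Necessity.}
Suppose that (\ref{eq:dini}) fails. Fix $j_0$ with $K^22^{1-j_0}\leq a_1$, and let all indices $i,j$ below be at least $j_0$. Since $\bar\gamma$ is non-decreasing, $\sum_j(2^j\bar\gamma(2^{-j}))^\kappa=\infty$. The sequence $y_j=\min(\bar\gamma(2^{-j}),2^{-j})$ decreases to $0$ and still satisfies $\sum_j(2^jy_j)^\kappa=\infty$. Set $x_j=2^j(y_j-y_{j+1})\in[0,1]$. As $\kappa\leq1$,
\[
(2^jy_j)^\kappa=\Big(\sum_{i\geq j}2^{j-i}x_i\Big)^\kappa\leq\sum_{i\geq j}2^{(j-i)\kappa}x_i^\kappa\;,
\]
and so $\sum_jx_j^\kappa=\infty$.

Let $B_j=[0,x_j^\kappa]$ if $\beta\geq0$, and $B_j=[1,1+x_j]$ if $\beta<0$. In both cases $B_j$ has measure $x_j^\kappa/2\pi$ and $\int_{B_j}w\leq x_j$. Define
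\[
E(\lambda)=\bigcup_{j:\;\lambda\in B_j}\big(Kw(\lambda)2^{-j},\,Kw(\lambda)2^{1-j}\big]\subset(0,\sigma_1(\lambda)]\;,\qquad p_n=\Leb\big(E\cap(\sigma_{n+1},\sigma_n]\big)\;.
\]
Then $p$ is a shift. Since $1/\theta$ is decreasing, $L(p)\geq\int_E\rmd\theta/\theta$, so
\[
\int L(p)\geq\frac{\log2}{2\pi}\sum_jx_j^\kappa=\infty\;.
\]
On the other hand, $T_N(p)=\Leb(E\cap(0,\sigma_N])$ only involves the indices $j$ with $2^{-j}<a_N$. If $k$ is the first of them, then
\[
\int T_N(p)\leq K\sum_{j\geq k}2^{-j}x_j=Ky_k\leq K\bar\gamma(2^{-k})\leq K\gamma_N\;.
\]
By Remark~\ref{rem:szego}, the Szeg\H{o} condition fails.\qed

\subsection{Proofs of Theorems~\ref{thm:det} and~\ref{thm:horn}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:det}]
Let $U:\cset^N\to\cH_0$ be an isometry with $U^\adj\Sigma U=\mathrm{diag}(s_1,\dots,s_N)$. The past of $U^\adj X$ is contained in that of $X$, so its innovation covariance dominates $U^\adj\Sigma U$. By (\ref{eq:WM}) and (\ref{eq:cauchy}),
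\[
s_1\cdots s_N\leq\exp\int\log\det(U^\adj fU)\leq g_1\cdots g_N\;.
\]
This is (\ref{eq:weyl}). Since $s_n\leq c_n$, it implies the inequality $\leq$ in (\ref{eq:det}).

For the converse, set $R_N=\sum_{n\leq N}\log(c_n/g_n)$ and suppose that $R=\sup_NR_N<\infty$, as otherwise there is nothing to prove. We must show that $\sum_n\log(c_n/s_n)\leq R$. For $\epsilon>0$, consider the absolutely convergent series
\[
I_\epsilon=\sum_{n\geq1}\Big(\log(1+c_n/\epsilon)-\int\log(1+\sigma_n/\epsilon)\Big)\;.
\]
The function $x\mapsto\log(1+\rme^x/\epsilon)$ is convex, so the $n$-th term is at most $\omega_n\log(c_n/g_n)$, where $\omega_n=c_n/(c_n+\epsilon)$. The $\omega_n$ are non-increasing, hence
\[
\sum_{n\leq N}\omega_n\log\frac{c_n}{g_n}=\sum_{n<N}(\omega_n-\omega_{n+1})R_n+\omega_NR_N\leq\omega_1R\;.
\]
Therefore $\limsup_{\epsilon\to0}I_\epsilon\leq R$.

Let $\eta>0$, and let $P_M$ be the static PCA projections. The best predictor of $X_0$ is a limit in $L^2(\Omega,\cH_0)$ of finite sums $\sum_{l\geq1}A_lX_{-l}$ with $A_l=P_{M_0}A_lP_{M_0}$ for some $M_0$. Fix one whose error covariance is at most $\Sigma+\eta$. For $M\geq M_0$, let $Y$ be the process in $\range P_M$ obtained by adding to $P_MX$ an uncorrelated white noise of covariance $\epsilon P_M$. Let $(s'_n)_{n\leq M}$ be the eigenvalues of its innovation covariance. Predicting $Y_0$ by $0$ and by $\sum_lA_lY_{-l}$ gives
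\[
s'_n\leq c_n+\epsilon\qquad\text{and}\qquad s'_n\leq s_n+\eta+C\epsilon\;,
\]
where $C=1+\sum_l\norm{A_l}^2$. So, for $k\leq M$, (\ref{eq:WM}) applied to $Y$ yields
\[
\sum_{n\leq k}\log\frac{c_n+\epsilon}{s_n+\eta+C\epsilon}\leq\sum_{n\leq M}\log\frac{c_n+\epsilon}{s'_n}=\sum_{n\leq M}\log(1+c_n/\epsilon)-\int\log\det(\Id+P_MfP_M/\epsilon)\;.
\]
The last integrand lies between $0$ and $\tr f/\epsilon$, so the right-hand side tends to $I_\epsilon$ as $M\to\infty$. We then let $\epsilon\to0$, $\eta\to0$ and $k\to\infty$, in this order.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:horn}]
Necessity is part of Theorem~\ref{thm:det}. Assume (\ref{eq:weyl}). It suffices to find measurable functions $u_n$ such that $\gm(u_n)=s_n$ and $(u_n(\lambda))$ is a permutation of $(\sigma_n(\lambda))$ for almost every $\lambda$. Indeed, a series with density $\sum_nu_n\,e_n\otimes e_n$ has mutually uncorrelated coordinate processes, and \ref{K1} and \ref{K2} give the claims. We adapt the two-by-two exchange argument familiar from the Schur--Horn theorem; see \cite{bownik} for a version with unbounded sequences.

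\smallskip\noindent\textbf{Step 1: raising the target.}
We construct a positive non-increasing sequence $t$ with $t_n\geq s_n$, whose slack $\delta_N(t)=\sum_{n\leq N}\log(g_n/t_n)$ is non-negative and satisfies $\liminf_N\delta_N(t)=0$.

Let $s'$ be obtained from $s$ by replacing each $s_n=0$ with the minimum of $g_n$ and of all the positive terms of $s$. Then $s'$ is positive and non-increasing, and it satisfies (\ref{eq:weyl}). Set $\rho_0=0$, $\rho_N=\inf_{k\geq N}\delta_k(s')$ and $t_n=s'_n\exp(\rho_n-\rho_{n-1})\geq s'_n$. Then $\delta_N(t)=\delta_N(s')-\rho_N$ has the two required properties.

To check monotonicity, let $n\geq2$. If $\rho_n=\rho_{n-1}$, then $t_n=s'_n\leq t_{n-1}$. Otherwise $\delta_{n-1}(t)=0$, and since the neighbouring slacks are non-negative, $t_{n-1}\geq g_{n-1}\geq g_n\geq t_n$.

\smallskip\noindent\textbf{Step 2: reaching $t$.}
Start from the list $v_n=\sigma_n$. Its geometric means are positive and decrease to $0$, and their partial products dominate those of $t$. Choose $k$ with $\gm(v_k)\geq t_1>\gm(v_{k+1})$. By the intermediate value theorem, exchanging $v_k$ and $v_{k+1}$ on a suitable arc produces two functions $u_1$ and $v'$ with
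\[
\gm(u_1)=t_1\;,\qquad\gm(v')=\gm(v_k)\gm(v_{k+1})/t_1\in[\gm(v_{k+1}),\gm(v_k)]\;.
\]
The list $(v_1,\dots,v_{k-1},v',v_{k+2},\dots)$ has the same properties with respect to $(t_2,t_3,\dots)$. For partial products of fewer than $k$ terms, this holds because $t_{n+1}\leq t_1\leq\gm(v_n)$ for $n<k$. For the others, divide the former inequalities by $t_1$.

Iterating, we get functions $u_n(\lambda)=\sigma_{\pi_\lambda(n)}(\lambda)$ with $\gm(u_n)=t_n$ and $\pi_\lambda$ injective. Suppose that $\pi_\lambda$ misses some index $j$ on a set $B$ of positive measure. Then, for $N\geq j$,
\[
\delta_N(t)=\int\sum_{n\leq N}\log\frac{\sigma_n}{u_n}\geq\int_B\log\frac{\sigma_j}{\sigma_{N+1}}\;.
\]
The right-hand side tends to infinity, which contradicts Step 1. So $\pi_\lambda$ is a permutation for almost every $\lambda$.

\smallskip\noindent\textbf{Step 3: lowering $t$ to $s$.}
Let $(j_i)$ contain every positive integer infinitely often. At stage $i$, set $n=j_i$ and $r=\max(s_n,1/i)$. If $\gm(u_n)\leq r$, do nothing. Otherwise take $M>\max(i,n)$ and replace $(u_n,u_M)$ by $(u_n\wedge u_M,u_n\vee u_M)$ on an arc of length at most $2^{-i}$, in such a way that $\gm(u_n)$ becomes $r$.

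Such a choice exists. Since $\int u_M\to0$, Jensen's inequality shows that the integral of $\log u_M$ over a fixed arc tends to $-\infty$. For large $M$, an arc of length $2^{-i}$ therefore brings $\gm(u_n)$ below $r$, and we shorten it by continuity.

All stages preserve the inequalities $\gm(u_n)\geq s_n$ and $\gm(u_n)>0$. By the Borel--Cantelli lemma, almost every $\lambda$ is affected finitely many times, so the limiting sequence is still a permutation of $(\sigma_n(\lambda))$. A given index $n$ plays the role of $M$ finitely many times, and afterwards $u_n$ can only decrease. If $s_n>0$, then $\gm(u_n)$ reaches $s_n$ at a later finite stage and $u_n$ no longer changes. If $s_n=0$, the limit of $u_n$ has geometric mean at most $1/i$ for infinitely many $i$, so this mean is $0$.
\end{proof}

\end{document}
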